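# Quasi-optimality of regularized transport plans in Orlicz spaces and sharp bounds for quadratic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the solution of a regularized optimal transport problem performs in an Orlicz norm other than the one used to regularize. The answer is governed by McCann's class of Young's functions $\Phi$, for which $e^{-s}\Phi(e^s)$ is convex in $s$. Any two marginals admit a single plan that minimizes all norms of this class, among them all $L^p$ norms, up to an absolute constant. Up to equivalence, no further Young's function can be added. The quadratically regularized plan is quasi-optimal exactly for those of these functions that have the $\Delta_2$-property, and its constant in $L^p$ is of order $p$. Finally, we allow costs of either sign in the discrete problem. We show that the doubly stochastic $N\times N$ matrix nearest to a given matrix in the Euclidean norm is nearest in $\ell^p$ up to a factor of order $(\log N)^{|1-2/p|}$, and that this order is sharp.

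## 1 Introduction

Let $\Omega_1,\Omega_2\subset\mathbb R^n$ be compact, let $\Omega:=\Omega_1\times\Omega_2$, and let $\mu_i\in L^1(\Omega_i)$ be non-negative with the same positive mass. By $\Pi$ we denote the set of *plans*, i.e. of non-negative $\pi\in L^1(\Omega)$ with marginals $\mu_1$ and $\mu_2$. For a continuous cost $c\ge0$, a parameter $\gamma>0$ and a Young's function $\Theta$, the regularized transport problem of Lorenz and Mahler [12, 13] reads

$$\min_{\pi\in\Pi}\ \int_\Omega c\,\pi+\gamma\int_\Omega\Theta(\pi).\tag{P}$$

All integrals are taken with respect to the Lebesgue measure. The existence theory in [12] covers many functions $\Theta$, while the algorithms there treat only $\Theta(t)=t^2/2$. This raises the question of what is lost by always computing the quadratic plan $\bar\pi$. Since $\bar\pi$ minimizes $\|c+\gamma\pi\|_2$, we ask for which Young's functions $\Phi$ the estimate

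$$\|c+\gamma\bar\pi\|_\Phi\le C\inf_{\pi\in\Pi}\|c+\gamma\pi\|_\Phi\tag{1.1}$$

holds with $C$ depending on $\Phi$ alone. Already for $c=0$ it is not clear that any plan is nearly minimal in two different norms. The product plan, on which the existence proofs in [4, 12, 13] rest, is not a candidate. For $\mu_1=\mu_2=\frac12+\frac1{2\varepsilon}\mathbf 1_{[0,\varepsilon]}$ on $[0,1]$, its $L^p$ norm exceeds that of the plan $\mu_1(x)+\mu_2(y)-1$ by a factor of at least $\frac14\varepsilon^{1/p-1}$.

Quadratic regularization is analyzed in [14, 16], and regularity for small $\gamma$ is studied for example in [8]. The latter work uses $\mu_1\otimes\mu_2$ as the reference measure, for which the product plan minimizes every Orlicz norm by Jensen's inequality. Closest to our setting are [1, 2], which describe and compute the discrete plan of least Euclidean norm, and [7], which characterizes the signed function of least $L^p$ norm with given marginals. These results concern one norm at a time. Exact simultaneous minimization of symmetric convex functions goes back to Veinott [18] and is tied to submodular structure [17]. Its approximate version is studied in [6]. For the opposite task of finding a most concentrated coupling, guarantees based on majorization are known [3, 11]. We are not aware of earlier dimension-free or logarithmic bounds in (1.1).

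Section 2 introduces the class $\mathcal D$ of Young's functions that answers our question. In Section 3 we construct a plan that is nearly minimal for all of $\mathcal D$ and show that $\mathcal D$ is maximal (Theorems 3.6 and 3.7). We then characterize the validity of (1.1), and of its analogue for every $L^r$ regularization (Theorems 3.8 and 3.9). Section 4 treats matrices and costs of arbitrary sign, where a logarithmic loss appears (Theorems 4.1 and 4.2). Numerical constants have not been optimized.

## 2 Young's Functions & McCann's Class

We first fix the terminology. Our constants will not depend on the size of the domains, so all growth conditions are global.

**Definition 2.1 (Young's functions).**

1. A *Young's function* is a convex, left-continuous $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ that takes a finite value and a non-zero value on $(0,\infty)$. Its Luxemburg norm is $\|f\|_\Phi:=\inf\{k>0:\int\Phi(|f|/k)\le1\}$.
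2. Two Young's functions are *equivalent* if $\tilde\Phi(t/K)\le\Phi(t)\le\tilde\Phi(Kt)$ for some $K\ge1$ and all $t$.
3. $\Phi$ has the *$\Delta_2$-property* if $\Phi(2t)\le K\Phi(t)$ for some $K$ and all $t$. It has *upper type* $p$ if $\Phi(\lambda t)\le\lambda^p\Phi(t)$ for all $\lambda\ge1$ and all $t$.

The $\Delta_2$-property is preserved by equivalence. It holds if and only if $\Phi$ has some upper type, because $t\Phi'(t)\le\Phi(2t)$. Recall that $\|f\|_\Phi\le1$ if and only if $\int\Phi(|f|)\le1$, and that this integral is weakly lower semicontinuous on $L^1$. Our integral inequalities will hold for all dilates $\Phi(\cdot/k)$ together with $\Phi$, and therefore imply the corresponding inequalities between norms.

**Definition 2.2 (McCann's class).** The *profile* of a Young's function $\Phi$ is the non-decreasing function $\varphi(s):=e^{-s}\Phi(e^s)$, $s\in\mathbb R$. The class $\mathcal D$ consists of the Young's functions with convex profile.

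This is McCann's condition for displacement convexity [15] in its dimension-free form $\mathcal{DC}_\infty$, see [19, Chap. 17]. The class is generated by $t$ and the dilates of
$$H(t):=t\log_+t.$$

**Lemma 2.3.** *Let $\varphi:\mathbb R\to[0,\infty]$ be convex, non-decreasing and lower semicontinuous, with $\varphi\not\equiv0$ and $\varphi\not\equiv\infty$. Then $\Phi(t):=t\varphi(\log t)$ is an increasing limit of finite non-negative combinations of the functions $t$ and $H(t/v)$, $v>0$. In particular, $\Phi\in\mathcal D$.*

*Proof.* The function $\varphi$ is the supremum of countably many affine functions. Their slopes are non-negative, since $\varphi$ is bounded near $-\infty$. The maximum of zero and finitely many of them has the form $\alpha_0+\sum_i\alpha_i(s-s_i)_+$ with all $\alpha_i\ge0$. Finally, $t(\log t-s_i)_+=e^{s_i}H(te^{-s_i})$. ∎

**Example 2.4.**

1. The class $\mathcal D$ contains $t^p$ for $p\ge1$, $t\log^\alpha(1+t)$ for $\alpha\ge1$, $H(t)$ and $e^t-1$. It also contains the function which is $0$ on $[0,1]$ and $\infty$ elsewhere, and which gives $L^\infty$.
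2. Suppose $\Phi(\lambda t)\ge\lambda^q\Phi(t)$ for some $q>1$, all $\lambda\ge1$ and all $t$. Then $\tilde\varphi(s):=\int_{-\infty}^s\varphi$ is convex and $\varphi(s-1)\le\tilde\varphi(s)\le\varphi(s)/(q-1)$. So $\Phi$ is equivalent to a member of $\mathcal D$.
3. For $0<\alpha<1$, the Young's function $t\log^\alpha(1+t)$ is not equivalent to a member of $\mathcal D$, because its profile is unbounded but grows sublinearly.

## 3 Quasi-Optimality of Solutions

We first prove an estimate for piecewise constant data. It will then be used both to construct a universal plan and to bound the solution of (P).

**Assumption 3.1.** The regularizer is $\Theta(t)=\int_0^t\psi^{-1}$, where $\psi$ is an increasing bijection of $[0,\infty)$. For some $\kappa>0$ it satisfies $\psi(\lambda t)\le\lambda^\kappa\psi(t)$ for all $\lambda\ge1$ and all $t$.

For $\Theta(t)=t^r/r$ with $r>1$, this holds with $\psi(t)=t^\kappa$ and $\kappa=1/(r-1)$. The argument has three steps.

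1. The dual variables define a chain of rectangles, each carrying a height.
2. A covering argument bounds the heights in terms of any competing plan. This uses $\Phi\in\mathcal D$.
3. The optimal plan is bounded in terms of the heights. This uses the $\Delta_2$-property.

Selecting rectangles with exponentially integrable overlap, as we do in the second step, is an idea of Córdoba and Fefferman [5]. Testing marginal constraints on rectangles is classical, see [10].

Let $\Omega_1$ and $\Omega_2$ be partitioned into finitely many cells of positive measure. Let $a:\Omega_1\to\mathbb R$ and $b:\Omega_2\to\mathbb R$ be constant on cells, and put $u(x,y):=a(x)-b(y)$. For cellwise constant functions only the measures of the cells matter. We may therefore replace the cells by consecutive intervals of $(0,|\Omega_i|]$, ordered so that $a$ is non-increasing and $b$ is non-decreasing. For $s,s'\in J:=[\min b,\max a)$ set

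$$A(s):=|\{a>s\}|,\qquad B(s):=|\{b\le s\}|,\qquad \tau(s):=\log\frac{B(s)}{A(s)},$$
$$Q(s,s'):=\{a>s\}\times\{b\le s'\}=(0,A(s)]\times(0,B(s')].$$

The step function $\tau$ is non-decreasing and right-continuous. Let $\mathcal J$ be the finite set of integers $j$ for which $J_j:=\{j\le\tau<j+1\}$ is non-empty, and write $J_j=[s_j,s_j+m_j)$. Choose $s_j'\in J_j$ such that $A$ and $B$ are constant on $[s_j',s_j+m_j)$, and put

$$R_j:=Q(s_j',s_j)=\bigcap_{s\in J_j}Q(s,s).$$

For $k\in\mathcal J$ and real $d\ge0$, let $Q_{k,d}:=Q(s_i,s_j')$, where $i$ and $j$ are the least and the greatest element of $\mathcal J\cap[k-d,k+d]$. This rectangle contains $Q(s,s)$ whenever $s\in J_l$ and $|l-k|\le d$. Sums over $j$ below run through $\mathcal J$.

**Lemma 3.2.** *With $\omega(x,y):=\log(y/x)$, the following statements hold.*

1. *On $R_j$ one has $b\le s_j$ and $a\ge s_j+m_j$. Moreover, $u_+\le\sum_jm_j\mathbf 1_{Q_{j,0}}$.*
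2. *There are pairwise disjoint sets $E_j\subset R_j$ with $|E_j|\ge|R_j|/4$.*
3. *One has $|Q_{k,d}|\le e^{2d+1}|R_k|$ and $\int_{Q_{k,d}}e^{|\omega-k|/2}\le9e^{5d/2}|R_k|$.*

*Proof.* The first statement follows from the definition of $R_j$ and from $u_+=\int_J\mathbf 1_{Q(s,s)}\,ds$.

By monotonicity of $A$ and $B$, the number $\omega_0:=\log(B(s')/A(s))$ lies between $\tau(s)$ and $\tau(s')$. Under the uniform distribution on $Q(s,s')$, the variable $\omega-\omega_0$ is the difference of two independent standard exponential variables. It therefore has density $\frac12e^{-|z|}$. For $R_j$ we have $\omega_0\in[j,j+1)$, so $E_j:=R_j\cap\{j\le\omega<j+1\}$ fills at least the fraction $(1-e^{-1})/2>1/4$ of $R_j$.

For $Q_{k,d}=Q(s_i,s_j')$ we have

$$\frac{|Q_{k,d}|}{|R_k|}=\frac{A(s_i)B(s_j')}{A(s_k')B(s_k)}\le e^{\tau(s_j')-\tau(s_i)}\le e^{2d+1}$$

and $|\omega_0-k|\le d+1$. The mean of $e^{|\omega-\omega_0|/2}$ is $2$. Hence the integral in the third statement is at most $2e^{(d+1)/2}e^{2d+1}|R_k|$, and $2e^{3/2}<9$. ∎

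**Lemma 3.3.** *Let numbers $h_j\ge0$ and an integrable function $\sigma\ge0$ satisfy*

$$\sum_{|j-k|\le d}|R_j|h_j\le4\int_{Q_{k,d}}\sigma\qquad\text{for all }k\in\mathcal J,\ d\ge0.\tag{3.1}$$

*Then $\sum_j|R_j|\,\Phi(10^{-5}h_j)\le\int_\Omega\Phi(\sigma)$ for every $\Phi\in\mathcal D$.*

*Proof.* For $\Phi(t)=t$, take $d$ large in (3.1). The hypothesis is unchanged when the $h_j$ and $\sigma$ are divided by the same number. By Lemma 2.3, it remains to treat $\Phi=H$.

Call $j$ *active* if $h_j>10^5$. For active $j$ put $\ell_j:=\frac1{11}\log h_j$, and let
$$W:=\sum_{j\text{ active}}|R_j|h_j\log h_j.$$
Go through the intervals $[j-\ell_j,j+\ell_j]$ in order of decreasing length, and keep each one that is disjoint from those already kept. Let $S$ be the set of kept indices. Every active $j$ has some $k\in S$ with $\ell_j\le\ell_k$ and $|j-k|\le2\ell_k$. With $Q_k:=Q_{k,2\ell_k}$ and $T:=\frac12\sum_{k\in S}\ell_k\mathbf 1_{Q_k}$, inequality (3.1) gives

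$$\int_\Omega\sigma T\ge\frac18\sum_{k\in S}\ell_k\sum_{|j-k|\le2\ell_k}|R_j|h_j\ge\frac W{88}.$$

Fix a point at which $T>0$, and consider those $k\in S$ for which $Q_k$ contains it. Their intervals are disjoint and lie within distance $\max_k(|\omega-k|+\ell_k)$ of $\omega$. Thus $T\le\frac12\max_k(|\omega-k|+\ell_k)$ at this point. By Lemma 3.2,

$$\int_\Omega(e^T-1)\le\sum_{k\in S}e^{\ell_k/2}\int_{Q_k}e^{|\omega-k|/2}\le9\sum_{k\in S}|R_k|h_k^{1/2}\le\frac W{176}.$$

The last step uses $h^{1/2}\log h\ge9\cdot176$ for $h>10^5$. Young's inequality $\sigma T\le H(\sigma)+e^T-1$ now yields $W\le176\int H(\sigma)$. Since $\sum_j|R_j|H(10^{-5}h_j)\le10^{-5}W$, the claim follows. ∎

**Lemma 3.4.** *Let Assumption 3.1 hold and let $\Phi$ have upper type $p$. Then*

$$\int_\Omega\Phi\Big(\frac{\psi(u_+)}{9(1+4\kappa p)^\kappa}\Big)\le\sum_j|R_j|\,\Phi(\psi(m_j)).$$

*Proof.* Put $\varepsilon:=1/(2\kappa p)$ and $K:=1+2/\varepsilon=1+4\kappa p$. Then $\sum_{j\in\mathbb Z}e^{-\varepsilon|\omega-j|}\le K$, and Lemma 3.2 gives
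$$u_+\le K\max_j\,m_je^{\varepsilon|\omega-j|}\mathbf 1_{Q_{j,0}}.$$
The growth conditions on $\psi$ and $\Phi$ imply

$$\Phi\big(K^{-\kappa}\psi(u_+)\big)\le\sum_j\Phi(\psi(m_j))\,e^{|\omega-j|/2}\,\mathbf 1_{Q_{j,0}}.$$

Integrate, apply the third part of Lemma 3.2 with $d=0$, and use $\Phi(t/9)\le\Phi(t)/9$. ∎

**Proposition 3.5.** *Let Assumption 3.1 hold, and let the marginals and the cost $c\ge0$ be cellwise constant. Let $\bar\pi$ minimize (P) among the cellwise constant plans. If $\Phi\in\mathcal D$ has upper type $p$, then every cellwise constant plan $\pi$ satisfies*

$$\int_\Omega\Phi\Big(\frac{\bar\pi}{C_{\kappa,p}}\Big)\le\int_\Omega\Phi\big(\pi+\psi(c/\gamma)\big),\qquad C_{\kappa,p}:=10^6(2+8\kappa p)^\kappa.\tag{3.2}$$

*Proof.* The problem is finite-dimensional, with a differentiable convex objective and linear constraints. Its optimality conditions provide $a$ and $b$ such that $\bar\pi=\psi((u-c/\gamma)_+)$. Hence

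$$\bar\pi\le\psi(u_+)\le2^\kappa\big(\bar\pi+\psi(c/\gamma)\big).\tag{3.3}$$

Let $Q(s,s')=X\times Y$ with $s\le s'$. Every plan satisfies
$$\int_{X\times Y}\pi=\int_X\mu_1-\int_{Y^c}\mu_2+\int_{X^c\times Y^c}\pi.$$
On $X^c\times Y^c$ we have $u<0$, and so $\bar\pi=0$. It follows that $\int_{Q(s,s')}\bar\pi\le\int_{Q(s,s')}\pi$.

Put $\sigma:=\pi+\psi(c/\gamma)$ and $h_j:=2^{-\kappa}\psi(m_j)$. The first two parts of Lemma 3.2 and (3.3) give

$$\sum_{|j-k|\le d}|R_j|h_j\le4\cdot2^{-\kappa}\int_{Q_{k,d}}\psi(u_+)\le4\int_{Q_{k,d}}\sigma.$$

Apply Lemma 3.4 to $\Phi(10^{-5}2^{-\kappa}\,\cdot)$, and then Lemma 3.3. Together with the first inequality in (3.3), this proves (3.2). ∎

To pass to general data, partition $\Omega_i$ by the dyadic cubes of side $2^{-N}$, discarding null cells. Let $P_N$ denote averaging over cells or products of cells. If $\pi\in\Pi$, then $P_N\pi$ has the marginals $P_N\mu_i$, and these converge to $\mu_i$ in $L^1$. Every weak $L^1$ limit of plans with marginals $P_N\mu_i$ thus lies in $\Pi$. By Jensen's inequality, $\int\Phi(P_Nf)\le\int\Phi(f)$ for $f\ge0$.

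### 3.1 Quasi-Optimality Result for a Single Plan

We call a plan *$C$-optimal in $L^\Phi$* if its norm is at most $C\inf_{\pi\in\Pi}\|\pi\|_\Phi$. The constant in (3.2) loses its dependence on $p$ as $\kappa\to0$, which leads to the following result.

**Theorem 3.6 (Universal plan).** *For any marginals there is a plan $\pi^\star$ such that*

$$\int_\Omega\Phi(10^{-6}\pi^\star)\le\int_\Omega\Phi(\pi)\qquad\text{for all }\pi\in\Pi\text{ and all }\Phi\in\mathcal D.\tag{3.4}$$

*In particular, $\pi^\star$ is $10^6$-optimal in $L\log L$, in $L_{\exp}$ and in every $L^p$, $1\le p\le\infty$.*

*Proof.* First consider cellwise constant marginals and plans. Apply Proposition 3.5 with $c=0$ and $\psi(t)=t^\kappa$. The minimizers lie in a compact polytope, so they have a cluster point $\pi^\star$ as $\kappa\to0$. Since $C_{\kappa,p}\to10^6$ for each $p$, inequality (3.4) holds for all $\Phi\in\mathcal D$ with the $\Delta_2$-property. The functions $\frac tm\log(1+t^m)$, $m\in\mathbb N$, are of this kind and differ from $H$ by at most $t/m$. Hence (3.4) holds for all dilates of $H$, and by Lemma 2.3 for all of $\mathcal D$.

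For general marginals, let $\pi_N^\star$ be the plan just constructed for $P_N\mu_1$ and $P_N\mu_2$. Then
$$\int\Phi(10^{-6}\pi^\star_N)\le\int\Phi(P_N\pi)\le\int\Phi(\pi)\qquad\text{for all }\pi\in\Pi,\ \Phi\in\mathcal D.$$
If some plan has $\int H(\pi)<\infty$, the sequence $(\pi_N^\star)$ is uniformly integrable. A subsequence converges weakly to some $\pi^\star\in\Pi$, and lower semicontinuity gives (3.4).

Otherwise $\int H(\pi/v)=\infty$ for every plan and every $v>0$. Any $\pi^\star\in\Pi$ then satisfies (3.4) for the generators in Lemma 2.3, and hence for all of $\mathcal D$. ∎

The class $\mathcal D$ cannot be enlarged, even if only two norms are to be minimized.

**Theorem 3.7 (Maximality of $\mathcal D$).** *Let $1<r\le\infty$ and let $\Phi$ be a Young's function. The following are equivalent.*

1. *There is $C\ge1$ such that any marginals, on any domains, admit a plan that is $C$-optimal both in $L^r$ and in $L^\Phi$.*
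2. *$\Phi$ is equivalent to a member of $\mathcal D$.*

*Proof.* By Theorem 3.6, the second statement implies the first. Assume the first.

*Step 1: A family of marginals.* For $N\in\mathbb N$ and $v>0$, divide two cubes of suitable size into cells $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ with

$$|X_i|=e^i,\qquad|Y_j|=ve^{-j}.\tag{3.5}$$

Fix $t=e^s$ and spread the mass $tv$ uniformly over each cell. Let $\pi$ be $C$-optimal in both spaces. The plan that equals $t$ on the blocks $X_i\times Y_i$ shows that $\|\pi\|_r\le Ct(Nv)^{1/r}$.

Let $\delta:=i-j$ on $X_i\times Y_j$. The marginal constraints give $\int\delta\pi=0$. With the conjugate exponent $r'$ and $c_r:=(\sum_{d\ge1}d^{r'}e^{-d})^{1/r'}$, we have $\|\delta_-\|_{r'}\le c_r(Nv)^{1/r'}$. By Hölder's inequality,

$$\int\delta_+\pi=\int\delta_-\pi\le Cc_r\,tNv.$$

So at least half of the total mass $tNv$ lies in $F:=\{\delta\le2Cc_r\}$, and $|F|\le2e^{2Cc_r}Nv$. Let $\varphi$ be the profile of $\Phi$ and put $\beta:=2Cc_r+\log(4C)$. The mean of $\pi/C$ over $F$ is at least $e^{s-\beta}$. Jensen's inequality on $F$ gives

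$$\int_\Omega\Phi(\pi/C)\ge\frac{tNv}{2C}\,\varphi(s-\beta).\tag{3.6}$$

*Step 2: Cyclic shifts.* Let $N=d+d'$ with integers $d,d'\ge1$. Let $\tilde\pi$ spread the mass of $X_i$ uniformly over $X_i\times Y_j$, where $j\equiv i-d \pmod N$. It equals $te^{-d}$ on $d'$ blocks and $te^{d'}$ on $d$ blocks. Hence
$$\int\Phi(\tilde\pi)=tv\,\big[d'\varphi(s-d)+d\,\varphi(s+d')\big].$$
Whenever this is at most $1$, we have $\|\pi\|_\Phi\le C$, so the left side of (3.6) is at most $1$. Since $v$ is arbitrary,

$$\varphi(s-\beta)\le2C\,\frac{d'\varphi(s-d)+d\,\varphi(s+d')}{d+d'}.\tag{3.7}$$

*Step 3: Convexification.* Let $s=(1-\lambda)s_0+\lambda s_1$ with $s_0<s<s_1$. We claim that

$$\varphi(s-\beta-1)\le2C\big[(1-\lambda)\varphi(s_0)+\lambda\varphi(s_1)\big].$$

If $s-s_0<1$, this follows from monotonicity. Otherwise apply (3.7) at $s-1$ with $d=\lfloor s-s_0\rfloor$ and $d'=\lceil s_1-s\rceil$. Then $s-1-d\le s_0$, $s-1+d'\le s_1$ and $d/(d+d')\le\lambda$, so monotonicity again gives the claim.

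Let $\hat\varphi$ be the greatest convex, lower semicontinuous minorant of $\varphi$. On the real line, convex hulls are computed from combinations of two points. Since $\varphi$ is lower semicontinuous, we obtain $\varphi(s-\beta-1)\le2C\hat\varphi(s)$. The function $\hat\varphi$ is non-negative, convex and bounded near $-\infty$, hence non-decreasing. By Lemma 2.3, $\hat\Phi(t):=t\hat\varphi(\log t)$ lies in $\mathcal D$. As $e^\beta\ge2C$, we have $\Phi(e^{-\beta-1}t)\le\hat\Phi(t)\le\Phi(t)$. ∎

### 3.2 Quasi-Optimality Result for the Regularized Problem

We return to a fixed regularizer and a continuous cost $c\ge0$. The marginals may vanish and may be unbounded.

**Theorem 3.8.** *Let Assumption 3.1 hold, and suppose that some plan has a finite value in (P). Then (P) has a unique solution $\bar\pi$. For every $\Phi\in\mathcal D$ of upper type $p$ it satisfies*

$$\|\bar\pi\|_\Phi\le C\inf_{\pi\in\Pi}\big\|\pi+\psi(c/\gamma)\big\|_\Phi\tag{3.8}$$

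*with $C=10^6(2+8\kappa p)^\kappa$.*

*Proof.* Let $c_N$ be the infimum of $c$ on each product of dyadic cells. Then $0\le c_N\le c$ and $c_N\to c$ uniformly. Let $\bar\pi_N$ be the cellwise constant minimizer for the data $c_N$, $P_N\mu_1$, $P_N\mu_2$. For $\pi\in\Pi$, comparison with $P_N\pi$ gives

$$\int c_N\bar\pi_N+\gamma\int\Theta(\bar\pi_N)\le\int c\,\pi+\gamma\int\Theta(\pi).$$

Since $\Theta$ is superlinear, a subsequence of $(\bar\pi_N)$ converges weakly in $L^1$ to some $\bar\pi\in\Pi$. This plan solves (P) by lower semicontinuity, and it is the only solution by strict convexity. Finally, $\psi(c_N/\gamma)\le P_N\psi(c/\gamma)$. Proposition 3.5 and Jensen's inequality yield
$$\int\Phi(\bar\pi_N/C)\le\int\Phi\big(\pi+\psi(c/\gamma)\big),$$
and this inequality passes to the weak limit. ∎

For power regularizers, both conditions on $\Phi$ are necessary, and the dependence on $p$ has the right order.

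**Theorem 3.9 (Characterization).** *Let $\Theta(t)=t^r/r$ with $1<r<\infty$, and let $\Phi$ be a Young's function. The following are equivalent.*

1. *Estimate (3.8) holds with a constant independent of the domains, the marginals, $c$ and $\gamma$.*
2. *The same is true for $c=0$.*
3. *$\Phi$ has the $\Delta_2$-property and is equivalent to a member of $\mathcal D$.*

*For $\Phi(t)=t^p$, $p\ge1$, the best constants in the first two statements are comparable to $p^{1/(r-1)}$, with factors depending only on $r$.*

*Proof.* The third statement implies the first by Theorem 3.8, and the first implies the second. Assume the second with constant $C$. For $c=0$ the solution has least $L^r$ norm. The proof of Theorem 3.7, which uses only bounded marginals, shows that $\Phi$ is equivalent to a member of $\mathcal D$.

To obtain the $\Delta_2$-property, use the cells (3.5) with $N=2d$, $d\in\mathbb N$. Put $u:=j-i+1$ on $X_i\times Y_j$ and $\bar\pi:=u_+^\kappa$, where $\kappa=1/(r-1)$. This function solves (P) for its own marginals, since every plan $\pi$ satisfies $\Theta(\pi)\ge\Theta(\bar\pi)+u(\pi-\bar\pi)$ and $\int u(\pi-\bar\pi)=0$.

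Let $M:=\sum_{l\ge0}(l+1)^{\kappa+1}e^{-l}$. Every cell carries a mass between $v$ and $Mv$. Let $F_i$ and $G_i$ be the masses of $X_1\cup\dots\cup X_i$ and of $Y_1\cup\dots\cup Y_i$. Then $F_i-G_i$ is the mass of $\bar\pi$ on the blocks $X_{i'}\times Y_{j'}$ with $i'\le i<j'$. Thus $0\le F_i-G_i\le Mv$.

Define a plan $\pi$ by spreading the mass $|(F_{i-1},F_i)\cap(G_{j-1},G_j)|$ uniformly over $X_i\times Y_j$. If this mass is positive, then $F_{i-1}<G_j\le F_j$ and $G_{j-1}<F_i\le G_i+Mv$. These inequalities force $0\le j-i<M+1$. Consequently $\pi\le M':=Me^{M+1}$, and $\pi$ vanishes outside a set of measure $2Nv=4dv$. On the other hand, $\bar\pi\ge d^\kappa$ on the blocks with $j-i=d$, whose total measure is $dve^{-d}$.

Let $t>0$. If $4dv\,\Phi(t)\le1$, then $\|\pi\|_\Phi\le M'/t$, and hence $\|\bar\pi\|_\Phi\le CM'/t$. This gives $dve^{-d}\,\Phi(d^\kappa t/(CM'))\le1$. Since $v$ is arbitrary,

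$$\Phi\Big(\frac{d^\kappa t}{CM'}\Big)\le4e^d\,\Phi(t).$$

Choosing $d$ with $d^\kappa\ge2CM'$ proves the $\Delta_2$-property. For $\Phi(t)=t^p$, the choice $d=\lceil p\rceil$ gives $C\ge p^\kappa/(4e^2M')$. Theorem 3.8 provides the matching upper bound. ∎

**Example 3.10 (Quadratic regularization).** For $r=2$ we have $\psi(t)=t$. Since $\|c\|_\Phi\le\|c+\gamma\pi\|_\Phi$, estimate (3.8) implies (1.1) with constant $C+1$. For $c=0$ the two estimates coincide. Thus *(1.1) holds if and only if $\Phi$ has the $\Delta_2$-property and is equivalent to a member of $\mathcal D$.* In particular:

1. It holds in $L^p$, $1\le p<\infty$, and the best constant is of order $p$.
2. It holds for $t\log^\alpha(1+t)$, $\alpha>0$, if and only if $\alpha\ge1$.
3. It fails in $L^\infty$ and for $e^t-1$.

**Remark 3.11.** The necessity proofs use domains of arbitrary volume, and we do not characterize the admissible $\Phi$ for one fixed pair of domains. Note also that the term $\psi(c/\gamma)$ in (3.8) grows as $\gamma\to0$, so the estimate does not describe that limit.

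## 4 Sharp Bounds for Discrete Quadratic Regularization

From now on $\Pi$ is the set of non-negative $N\times M$ matrices with prescribed row and column sums, and it is assumed to be non-empty. All norms are taken entrywise. The quadratic plan, which the algorithms in [12] are designed to compute, is the Euclidean projection of $g:=-c/\gamma$ onto $\Pi$.

For $g\le0$, Proposition 3.5 with cells of measure one gives (1.1) in $\ell^p$, $p<\infty$, with a constant independent of $N$ and $M$. We now allow an arbitrary real matrix $g$. This covers the correction of an approximate plan and the nearest doubly stochastic matrix problem [9].

**Theorem 4.1.** *Let $\bar\pi$ be the Euclidean projection of $g\in\mathbb R^{N\times M}$ onto $\Pi$, and let $\nu:=4+\log(NM)$. For every $\pi\in\Pi$, every Young's function $\Phi$ and $1\le p\le\infty$,*

$$\|\bar\pi-g\|_\Phi\le61\,\nu\,\|\pi-g\|_\Phi,\qquad\|\bar\pi-g\|_p\le61\,\nu^{|1-2/p|}\,\|\pi-g\|_p.$$

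*Proof.* By monotone approximation of $\Phi$ and by letting $p\to\infty$, we may assume that $\Phi$ and $p$ are finite. Put $\chi(t):=\Phi(t)/t$ and $\chi(0):=0$. We use constants $\Lambda,D\ge1$ such that

$$\Lambda\Phi(l/D)\le l\sum_i\chi(l_i)\le\Lambda\Phi(l)\tag{4.1}$$

whenever $l>0$ is a sum of at most $\nu$ positive numbers $l_i$. Since $\chi$ is non-decreasing, $\Lambda=D=\nu$ is always admissible. For $\Phi(t)=t^p$, the sum $\sum_il_i^{p-1}$ lies between $l^{p-1}$ and $\nu^{2-p}l^{p-1}$. In this case we may take $\Lambda=\max(1,\nu^{2-p})$ and $D=\nu^{|1-2/p|}$. It suffices to prove the estimate with constant $61D$.

*Step 1: An energy inequality.* The optimality conditions give $\bar\pi=(g+u)_+$ with $u_{xy}=a_x-b_y$. Put
$$w:=\bar\pi-g=\max(u,-g),\qquad\sigma:=\pi-g=\max(\sigma,-g).$$
For each entry there are $\theta\in[0,1]$ and $\tilde\sigma$ such that

$$w-\sigma=\theta(u-\tilde\sigma),\qquad|\tilde\sigma|\le|\sigma|,\qquad|w|\le\theta|u|+|\sigma|,\qquad\theta=1\text{ if }u\ge0.\tag{4.2}$$

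Indeed, for $u<0$ take $\tilde\sigma=\sigma$ and use that $\max(\cdot,-g)$ is non-decreasing and $1$-Lipschitz. For $u\ge0$ take $\tilde\sigma=\sigma-(w-u)$ and note that either $w=u$ or $0\le u<w\le\sigma$.

Apply the construction of Section 3 to $a$ and $b$, with cells of measure one. Let $Z$ be the set of endpoints of the intervals $J_k$. If $J$ is empty, let $Z:=\{\min b\}$. Since $-\log N\le\tau\le\log M$, the set $Z$ has at most $\nu-1$ points.

For each entry, let $I$ be the closed interval with endpoints $a_x$ and $b_y$. Let $T$ be the total variation of $\chi(\operatorname{dist}(\cdot,Z))$ on $I$. Variation is additive, so $\operatorname{sign}(u)\,T=f(a_x)-f(b_y)$ for some function $f$. This matrix is orthogonal to $w-\sigma$, whose row and column sums vanish. Summing over all entries and using (4.2), we obtain

$$E:=\sum\theta|u|T\le\sum\theta|\sigma|T.\tag{4.3}$$

The variation on $\overline{J_k}$ equals $2\chi(m_k/2)$. Entries in $R_k$ have $I\supset\overline{J_k}$, $u\ge m_k$ and $\theta=1$. Therefore

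$$V:=\sum_k|R_k|\,\Phi(m_k/2)\le E/4.\tag{4.4}$$

*Step 2: Entries for which $I$ meets $Z$.* Entries with $u=0$ contribute nothing below. Otherwise $Z$ cuts $I$ into at most $\nu$ pieces of lengths $l_i>0$, each with an endpoint in $Z$. On such a piece, $\operatorname{dist}(\cdot,Z)$ is concave and its maximum lies in $[l_i/2,l_i]$. Hence $\sum_i\chi(l_i/2)\le T\le2\sum_i\chi(l_i)$, and (4.1) gives

$$|u|T\ge2\Lambda\,\Phi\Big(\frac{|u|}{2D}\Big),\qquad|\sigma|T\le\tfrac12|u|T+\Lambda\Phi(2|\sigma|).\tag{4.5}$$

The second inequality is trivial if $|u|\ge2|\sigma|$. In the other case, enlarge the $l_i$ until their sum is $2|\sigma|$ and apply (4.1).

*Step 3: The remaining entries.* Since $b_y\ge\min b$ and $a_x\le\max a$, an interval $I$ that misses $Z$ lies in the interior of some $J_k$. The entry then belongs to $Q_{k,0}$. By Lemma 3.2 there are at most $3|R_k|$ such entries. They satisfy $|u|\le m_k$ and $T\le2\chi(m_k/2)$, and therefore

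$$\Lambda\,\Phi\Big(\frac{|u|}{2D}\Big)\le\Phi(m_k/2),\qquad|\sigma|T\le\tfrac13\Phi(m_k/2)+\tfrac13\Phi(6|\sigma|).\tag{4.6}$$

The first inequality is (4.1) with a single summand. For the second, distinguish whether $|\sigma|\le m_k/12$ or not.

*Step 4: Conclusion.* Let $S:=\sum\Phi(6|\sigma|)$. Inserting the second inequalities of (4.5) and (4.6) into (4.3) gives $E\le E/2+V+\Lambda S$. By (4.4), $E\le4\Lambda S$ and $V\le\Lambda S$. The first inequalities of (4.5) and (4.6) now give

$$\sum\Phi\Big(\frac{\theta|u|}{2D}\Big)\le\sum\theta\,\Phi\Big(\frac{|u|}{2D}\Big)\le\frac E{2\Lambda}+\frac{3V}\Lambda\le5S.$$

The same holds for all dilates of $\Phi$, so $\|\theta u\|_\Phi\le60D\|\sigma\|_\Phi$. By (4.2), $\|w\|_\Phi\le61D\|\sigma\|_\Phi$. ∎

The logarithmic factor is attained even for uniform marginals and non-negative $g$.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge2$ there is a non-negative $g\in\mathbb R^{N\times N}$ whose Euclidean projection $\bar\pi$ onto the set $\Pi$ of doubly stochastic matrices satisfies*

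$$\|\bar\pi-g\|_p\ge c_0(\log N)^{|1-2/p|}\min_{\pi\in\Pi}\|\pi-g\|_p\qquad\text{for all }1\le p\le\infty.$$

*Proof.* All implied constants are absolute. For $N<128$ take $g=0$. Otherwise let $k\ge4$ be the largest integer with $k2^{k+1}\le N$. Then $N<5k2^k$ and $k\asymp\log N$. Partition $\{1,\dots,N\}$ into classes $X_0,\dots,X_k$ with $|X_i|=k2^{k-i}$ for $i\ge1$, so that $|X_0|\ge N/2$. Put

$$u_{xy}:=i+j-k\quad(x\in X_i,\ y\in X_j),\qquad G:=\{u\ge-1\}\cup\{x=y\},\qquad w:=u\mathbf 1_G.$$

Let $\bar\pi$ equal $1/N$ on the off-diagonal entries of $G$ and vanish outside $G$. Choose its diagonal so that all row sums are one. Then $\bar\pi$ is symmetric, doubly stochastic and positive on $G$. For small $\eta>0$, the matrix $g:=\bar\pi-\eta w$ is non-negative. It satisfies $\bar\pi=(g+\eta u)_+$, so $\bar\pi$ is its projection.

If $\sigma$ is supported in $G$ and has the same row and column sums as $w$, then $g+\eta\sigma\in\Pi$ for small $\eta$. We construct two such matrices, one for $p\ge2$ and one for $p\le2$, with $\|w\|_p\gtrsim k^{|1-2/p|}\|\sigma\|_p$.

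The row sums $z_x$ of the symmetric matrix $w$ depend only on the class of $x$. For $x\in X_i$ with $i\le k-2$, the entries with $u\ge-1$ contribute

$$k2^i\sum_{d=-1}^{i}d\,2^{-d}=-k(i+2).$$

Allowing for the diagonal entry, we get $|z_x|\le k(i+3)$. For the $3k$ indices $x\in X_{k-1}\cup X_k$ we have $|z_x|\le|X_0|+\sum_{j\ge1}j|X_j|\le2N$. In particular, $\sum_x|z_x|\lesssim kN$. Note also that each block $X_i\times X_j$ with $i+j\in\{k,k+1\}$ has between $kN/10$ and $kN$ entries.

*The case $p\ge2$.* These $2k+1$ blocks form a path through all row and column classes: row class $0$, column class $k$, row class $1$, column class $k-1$, and so on. Along this path we solve successively for a blockwise constant $\sigma$ with the required row and column sums. The last equation holds automatically, because the row and column totals agree. The sum of $\sigma$ over each block has modulus at most $2\sum_x|z_x|\lesssim kN$. Hence $|\sigma|\lesssim1$ and $\|\sigma\|_p\lesssim(k^2N)^{1/p}$. The diagonal entries $w_{xx}=-k$, $x\in X_0$, give $\|w\|_p\gtrsim kN^{1/p}$. The ratio is $\gtrsim k^{1-2/p}$.

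*The case $p\le2$.* For $x\in X_{k-1}\cup X_k$ and $y\in X_0$, put $\sigma_{xy}=\sigma_{yx}:=z_x/|X_0|$. These are at most $6kN$ entries of $G$, each of modulus at most $4$. Let all other off-diagonal entries vanish, and choose the diagonal to produce the row sums $z_x$. Then $|\sigma_{xx}|\le k(i+15)$ for $x\in X_i$, and

$$\|\sigma\|_p^p\lesssim kN+k^pN\sum_{i\ge0}2^{-i}(i+15)^2\lesssim k^pN.$$

The $k$ blocks on which $u=1$ give $\|w\|_p^p\gtrsim k^2N$. The ratio is $\gtrsim k^{2/p-1}$. ∎

**Remark 4.3.** Theorem 4.2 shows that the sign condition on $c$ is needed for a dimension-free constant in (1.1), for every $p\ne2$. Adding a constant to $c$ does not remove this restriction: it leaves $\bar\pi$ unchanged, but changes both sides of (1.1).
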